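# The Minimax Budget of Cost-Aware Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic best arm identification with $n$ arms, known query costs $c_i$, 1-sub-Gaussian rewards and a hard budget. Let $H=\sum_i c_i/\Delta_i^2$. For equal costs, Ivkin et al. (2021) show that a budget of order $H\log n\log(1/\delta)$ gives error probability $\delta$. We determine how far this improves when the algorithm is given $\delta$. For fixed $\delta$, $n\to\infty$ and every cost vector, the minimax budget is $(2+o(1))(1-\delta)H\ln\ln n$. For equal costs, $\delta$ bounded away from one and $n/\delta\to\infty$, it is
$$(1+o(1))\,H\max\Big\{2(1-\delta)\ln\frac{\ln n}{\delta},\ 4\ln\frac1\delta\Big\}.$$
When $\ln(1/\delta)\gg\ln\ln(en)$, a new index rule attains the constant 4 for every cost vector. This is optimal whenever two costs are asymptotically equal.

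## 1 Introduction

In hyperparameter optimization, configurations differ in the time or money needed to evaluate them, and the total is fixed in advance. Ivkin et al. (2021) model this as best arm identification with costs and propose Cost-Aware Sequential Halving (CASH). Their stochastic guarantee, Theorem 3.2, treats equal costs. It requires a budget of order $H\log n\log(1/\delta)$, which they compare with a lower bound of order $H$ at constant confidence. This leaves two questions. What is the right factor in front of $H$, and does it change with the costs?

We answer both for algorithms that know $\delta$ and the noise scale. At constant confidence the factor is $(2+o(1))(1-\delta)\ln\ln n$, whatever the costs. Retuning the rungs of CASH cannot achieve this, since with equal costs and $\delta\le 1/10$ every fixed schedule needs a factor $\Omega(\log n)$. For equal costs we find the factor to first order for all $\delta$ bounded away from one. Its form changes at $\delta\approx1/\ln n$. For much smaller $\delta$, we show that no cost vector is harder, to first order, than the uniform one.

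A $\log\log n$ term is known in the fixed-confidence problem with equal costs, up to constants (Chen & Li, 2015; Aronow et al., 2026; Yao et al., 2026). Those lower bounds use correctness on arbitrarily hard instances. Ours applies to algorithms that need only be correct when their budget is sufficient, and it has the exact constant. For small $\delta$, the new algorithmic ingredient is a confidence bonus that vanishes as an arm approaches the whole budget. Related work is discussed in Appendix A.

## 2 The Problem and Its Lower Bounds

There are $n\ge2$ arms. A query to arm $i$ costs $c_i>0$ and returns an independent sample from a fixed 1-sub-Gaussian law with mean $\mu_i$. The best arm, denoted $*$, is unique. Define
$$\Delta_i=\min\{1,\mu_*-\mu_i\}\ \ (i\ne *),\qquad \Delta_*=\min_{i\neq *}\Delta_i,\qquad H_i=\frac{c_i}{\Delta_i^2},\qquad H=\sum_{i=1}^n H_i .$$
Capping the gaps ensures that $H$ covers one query to each arm. For unit costs and gaps at most one, $H$ is the usual complexity $H_1$.

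An algorithm with budget $B$ may be randomized. On every input it spends at most $B$ and returns an arm. We write $N_i$ for its number of queries to arm $i$, and put
$$\ell=\ln(1/\delta),\qquad L=\ln\ln(en).$$

**Definition 2.1.** *The overhead $\rho(c,\delta)$ is the infimum of all $\rho$ with the following property. For every $B$, some algorithm with budget $B$ errs with probability at most $\delta$ on every instance satisfying $B\ge\rho H$.*

The algorithm may depend on $c$, $B$ and $\delta$, and receives no information about the means. We write $h=B/\rho$ for the largest complexity it must handle, and call it *$(h,\delta)$-correct*.

All our lower bounds use Gaussian arms with unit variance and a standard change of measure.

**Lemma 2.2.** *Let $\mathbb P,\mathbb P'$ be the laws of a run under means $\mu,\mu'$, and let $V=\sum_iN_i(\mu_i-\mu_i')^2$. For $u,v>0$ and any event $E\subseteq\{V\le v\}$,*
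$$\mathbb P(E)\le e^{v/2+u\sqrt v}\,\mathbb P'(E)+e^{-u^2/2}.$$

We first explain why a new algorithm is needed. For unit costs, call an algorithm *scheduled* if there are fixed numbers $\tau_k$ with $\sum_k\tau_k\le B$ such that its $k$-th most queried arm never receives more than $\tau_k$ queries. This covers Successive Rejects, Sequential Halving and CASH, with any fixed rung lengths made of whole round-robin passes.

**Observation 2.3.** *If $h\ge2n$, every scheduled $(h,1/10)$-correct algorithm has $B\ge\frac h{16}\ln\frac n2$.*

*Proof.* Fix $k\le n/2$. Give $2k$ arms mean $0$ and the others mean $-1$. At least $k$ of the $2k$ arms receive at most $\tau_k$ queries and are not returned. So one of them has this property with probability at least $1/2$.

Raise its mean to $\Delta=\sqrt{4k/h}$. The resulting instance has $H\le h/2+n\le h$. If $\tau_k\Delta^2\le1/4$, Lemma 2.2 with $u=2$ gives $1/2\le e^{9/8}/10+e^{-2}$, which is false. Hence $\tau_k>h/(16k)$, and we sum over $k$. □

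The next two bounds hold for all algorithms and are proved in Appendix B. Throughout, $o(1)$ terms are uniform in the costs.

**Lemma 2.4.** *Let $n\to\infty$, with $\ell\le L^2$ and $\delta$ bounded away from one. If $h\ge n\ln n\cdot\max_ic_i$, every $(h,\delta)$-correct algorithm has*
$$B\ge(2-o(1))(1-\delta)(L+\ell)\,h.$$

**Lemma 2.5.** *Let $\delta\to0$. If $h\ge\ell\sum_ic_i$, every $(h,\delta)$-correct algorithm has $B\ge(1-o(1))\kappa(c)\ell h$, where*
$$\kappa(c)=\max_{i\ne j}\frac{2(\sqrt{c_i}+\sqrt{c_j})^2}{c_i+c_j}\in(2,4].$$

## 3 Cost-Aware Bridge UCB

Algorithm 1 chooses an arm's bonus according to the amount already spent on it. Every arm first receives a spending of at least $h/n$. Between $h/n$ and $h$ there are $O(\log n)$ scales, and the term $L$ pays for a union bound over them. Above $h$ this term is dropped.

> **Algorithm 1: Bridge UCB**
>
> **Input:** budget $B$, costs $c$, scale $h$, level $a$, switch $\beta\in\{0,1\}$.
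>
> 1. Set $\varepsilon=a^{-1/8}$ and
> $$b_i(t)=\begin{cases}\infty,& c_it<h/n,\\ (1+\varepsilon)\sqrt{2(a+L)/t},& h/n\le c_it\le h,\\ \sqrt{2a\,(1/t-\beta c_i/B)},& h<c_it\le B.\end{cases}$$
> 2. Select an arm maximizing the index $\hat\mu_i+b_i(N_i)$, where $\hat\mu_i$ averages all its samples so far. If its cost fits in the remaining budget, query it and repeat this step.
> 3. Put $t_i=N_i-1$ and $x_i=c_it_i$. Call $i$ a *finalist* if $x_i\ge\varepsilon B$.
> 4. **Return** a finalist with the smallest $b_i(t_i)$, or any arm if there is none.

For $\beta=1$, the last bonus has the shape of a Brownian bridge. To see its purpose, suppose two arms with equal empirical means split the whole budget. Their bonuses agree exactly when their spendings are in the ratio $\sqrt{c_1}:\sqrt{c_2}$. This is the allocation that minimizes the variance of the estimated gap.

In the following lemmas, proved in Appendix C, we assume
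$$H\le h,\qquad L\le a^2,\qquad ah\le B\le a^3h,\qquad a\to\infty. \tag{1}$$
The $o(1)$ terms are uniform over instances. Call a suboptimal arm *small* if $H_i<h/\sqrt a$, and *large* otherwise. Let $H_{\rm sm}$ and $H_{\rm lg}$ be the sums of $H_i$ over the two classes. Let $H_{\max}$ be the maximum of $H_i$ over the large arms and $*$.

**Lemma 3.1.** *The event $G$ defined in Appendix C, which depends only on the reward sequences, satisfies $\mathbb P(G^c)\le e^{-(1-o(1))a}$.*

**Lemma 3.2.** *Let $\beta=0$. If $G$ holds and Algorithm 1 errs, then*
$$(1-o(1))B\le2(a+L)H_{\rm sm}+4a(H_{\rm lg}+H_{\max}).$$
*This also holds for a run on a subset of the arms containing $*$, with $n$ and each $H_i$ unchanged and the sums restricted to that subset.*

With equal costs $H_{\max}=H_*$, so the second term is $4a(H-H_{\rm sm})$. With unequal costs it can be almost twice as large. The bridge removes this loss.

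**Lemma 3.3.** *Let $\beta=1$, $L=o(a)$ and $B\ge4ah$. If $G$ holds and Algorithm 1 errs, then $(1-o(1))B\le4aH$.*

## 4 The Minimax Budget

**Theorem 4.1.** *Let $n/\delta\to\infty$ with $\delta$ bounded away from one, and let the costs vary arbitrarily. Put $F=2(1-\delta)(L+\ell)$. Then*
$$(1-o(1))\max\{F,\ \kappa(c)\ell\}\ \le\ \rho(c,\delta)\ \le\ (1+o(1))\max\{F,\ 8\ell\}.$$
*The constant 8 can be replaced by 4 if all costs are equal, or if $L=o(\ell)$.*

*Proof.* By passing to subsequences, we may assume that $\ell$ and $\ell/L$ converge in $[0,\infty]$.

For the lower bound, take $h$ large. If $\ell/L$ is bounded, then $n\to\infty$ and Lemma 2.4 gives the term $F$. If $\ell\to\infty$, Lemma 2.5 gives the term $\kappa(c)\ell$. When $\ell/L\to\infty$ we have $F\le(2+o(1))\ell$, and when $\ell$ is bounded we have $\ell=o(F)$. So the maximum is obtained in every case.

For the upper bound, fix $\gamma\in(0,1)$ and set $a=(1+\gamma)\max\{\ell,\sqrt L\}$. Each choice of $B/h$ below eventually satisfies (1), so $\mathbb P(G^c)=o(\delta)$ by Lemma 3.1. On $G$, an error is impossible in each of these cases:

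- For arbitrary costs, take $\beta=0$ and $B/h=(1+\gamma)\max\{2(a+L),8a\}$. Apply Lemma 3.2 with $H_{\rm lg}+H_{\max}\le2(H-H_{\rm sm})$.
- For equal costs, do the same with $4a$ in place of $8a$, using $H_{\max}=H_*$.
- If $L=o(\ell)$, take $\beta=1$ and $B/h=4(1+\gamma)a$. Apply Lemma 3.3.

If $\delta\le\gamma$, this proves the claim up to a factor $1+O(\gamma)+o(1)$.

If $\delta>\gamma$, then $a=o(L)$. Keep each arm independently with probability $p=1-\delta+\gamma$. Run Algorithm 1 on the kept arms with $\beta=0$ and $B/h=2(1+\gamma)pL$. The sum of $H_i$ over kept small arms has mean at most $ph$ and variance at most $h^2/\sqrt a$. It is therefore at most $(p+o(1))h$ with probability $1-o(1)$.

In that case the right side in Lemma 3.2 is at most $(2+o(1))pLh$, so the algorithm succeeds provided $G$ holds and $*$ was kept. Its success probability is at least $p-o(1)>1-\delta$. Since $p=(1+O(\gamma))(1-\delta)$, letting $\gamma\to0$ completes the proof. □

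**Corollary 4.2.** *Under the assumptions of Theorem 4.1:*

1. *If $\delta\ge(\ln n)^{-1/3}$, then $\rho(c,\delta)=(2+o(1))(1-\delta)\ln\frac{\ln n}\delta$ for every cost vector.*
2. *If the costs are equal, then $\rho(c,\delta)=(1+o(1))\max\{F,4\ell\}$.*
3. *If $L=o(\ell)$, then $\rho(c,\delta)\le(4+o(1))\ell$ for every cost vector. Equality holds if the ratio of some two costs tends to one.*

By the pigeonhole principle, the last condition holds whenever $\max_ic_i/\min_ic_i=e^{o(n)}$.

Unlike CASH, our algorithm uses $\delta$ and a bound on the noise scale. Some dependence on $\delta$ is unavoidable, because a single algorithm whose guarantee is linear in $\ln(1/\delta)$ for all $\delta$ must pay $\log n$ (Carpentier & Locatelli, 2016). Our lower bounds concern the worst instance of complexity at most $h$, for $h$ as large as Lemmas 2.4 and 2.5 require.

## 5 Conclusion

For a prescribed constant confidence, the $\log n$ in the stochastic guarantee of CASH can be lowered to $(2+o(1))(1-\delta)\ln\ln n$ and no further, for every cost vector. For equal costs, the leading constant is now known for all $\delta$ bounded away from one. For unequal costs outside the equality cases of Corollary 4.2, we determine the overhead only within a factor $4+o(1)$.

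# Appendix

## A Related Work

**Fixed budget.** Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) lose a factor $\log n$. Carpentier & Locatelli (2016) prove that the error exponent must lose this factor when the complexity is unknown. Khair & Komiyama (2026) find its leading constant, and they test each checkpoint of a schedule against a separate instance, as Observation 2.3 does. Given the complexity, UCB-E (Audibert et al., 2010) has error at most $2nB\exp(-\Omega((B-n)/H))$, which still requires an additive $H\log(nB)$ in the budget. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones.

**Fixed confidence.** Chen & Li (2015) found the $\log\log n$ term for unit costs. Following Chen et al. (2017), Aronow et al. (2026) and Yao et al. (2026) characterize the instance-wise complexity up to constants through the gap entropy. The disjoint sample-size windows in our proof of Lemma 2.4 come from this line of work and from Farrell (1964). We replace its correctness requirement by two facts that hold on every input: the budget is respected, and only one arm is returned. For unit costs, Garivier & Kaufmann (2016) bound the *expected* sample size on a fixed Gaussian instance by $(4+o(1))H\ln(1/\delta)$ as $\delta\to0$. Lemma 2.5 is the two-arm argument of Kaufmann et al. (2016), with costs in the role of variances.

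**Costs and index rules.** Li & Cheung (2024) analyze halving under resource constraints, with a $\log n$ loss and a complexity that pairs the largest costs with the smallest gaps. Kanarios et al. (2024) minimize expected cost as $\delta\to0$. Algorithm 1 builds on UCB-E and on lil'UCB (Jamieson et al., 2014), which also decides from sample counts and controls suboptimal arms in aggregate. The bridge factor has the form of the finite-population correction (Serfling, 1974), although here samples are independent.

## B Proofs of the Lower Bounds

**Proof of Lemma 2.2.** The log-likelihood ratio of $\mathbb P$ to $\mathbb P'$ is $V/2+M$, where $M$ adds $(\mu_i-\mu_i')(\text{reward}-\mu_i)$ for each query to an arm $i$. The number of queries is bounded, so $\mathbb E e^{\lambda M-\lambda^2V/2}=1$ for all $\lambda$. Taking $\lambda=u/\sqrt v$ gives $\mathbb P(M>u\sqrt v,\ V\le v)\le e^{-u^2/2}$. On the rest of $E$, the likelihood ratio is at most $e^{v/2+u\sqrt v}$. □

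**Proof of Lemma 2.4.** Fix $\gamma\in(0,1)$ and set
$$\lambda=L^4,\qquad m=\Big\lfloor\frac{\ln n}{2\ln\lambda}\Big\rfloor,\qquad h'=\frac h{1+2/L},\qquad T=2(1-\gamma)(L+\ell).$$
Then $\ln m=(1-o(1))L$. Let $\pi$ be the distribution on $\{1,\dots,m\}$ with $\pi_k\propto\lambda^{-k}$, so that $\pi_k\ge n^{-1/2}$. Define
$$w_0=\frac{h'}L,\qquad w_k=\frac{h'}{mn\pi_k}\le\frac{h'}{\sqrt n}\quad(1\le k\le m).$$
For large $n$, all these numbers are at least $\max_ic_i$.

An arm $i$ of *type* $k\ge1$ has mean $-\sqrt{c_i/w_k}$, and one of type $0$ has mean $+\sqrt{c_i/w_0}$. For $0\le k\le m$, let $\mathbb Q_k$ describe the following experiment. Choose an arm $I$ uniformly and give it type $k$. Give the other arms independent types from $\pi$, and run the algorithm. Let $X=c_IN_I$, and let $M$ be the event that $I$ is not returned.

*The planted instance.* Under $\mathbb Q_0$, arm $I$ is best and $H_I\le w_0$. Any other arm of type $k$ has $H_i\le w_k$. The sum of the latter bounds has mean at most $h'$ and variance at most $h'^2/\sqrt n$. By Chebyshev's inequality, $\mathbb Q_0(H>h)\le L^2/\sqrt n$. Since $\delta\ge e^{-L^2}$,
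$$\mathbb Q_0(M)\le\delta+L^2/\sqrt n=(1+o(1))\delta. \tag{2}$$

*The unplanted instance.* Under $\sum_{k\ge1}\pi_k\mathbb Q_k$, all types are i.i.d. and $I$ is independent of the run. Hence
$$\sum_{k\ge1}\pi_k\mathbb E_kX\le\frac Bn,\qquad \mathbb Q_k(M^c)\le\frac1{n\pi_k}=o(1). \tag{3}$$

*Comparison.* For $k\ge1$, put
$$A_k=M\cap\{X\le w_k/L\},\qquad E_k=M\cap\{w_k/L<X\le Tw_k\}.$$
The events $E_k$ are disjoint, because $w_{k+1}/w_k=\lambda\ge TL$ for large $n$.

Condition on $I$ and the other types, and apply Lemma 2.2 to $\mathbb Q_k$ and $\mathbb Q_0$ with $u=L^{1/4}$. The cost of arm $I$ enters only through $X$:
$$V=X\big(w_k^{-1/2}+w_0^{-1/2}\big)^2=(1+o(1))X/w_k .$$
Uniformly in $k$, we obtain $\mathbb Q_k(A_k)\le\delta+o(1)$ and
$$\mathbb Q_k(E_k)\le e^{(1-\gamma+o(1))(L+\ell)}\,\mathbb Q_0(E_k)+o(1).$$
By disjointness and (2), $\frac1m\sum_k\mathbb Q_0(E_k)\le e^{-(1-o(1))(L+\ell)}$. Therefore $\frac1m\sum_k\mathbb Q_k(E_k)=o(1)$.

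The event $\{X\le Tw_k\}$ is contained in $M^c\cup A_k\cup E_k$. Using (3) and $n\pi_kw_k=h'/m$,
$$B\ge\sum_kn\pi_k\,Tw_k\,\mathbb Q_k(X>Tw_k)\ge h'T\,(1-\delta-o(1)).$$
Let $\gamma\to0$. □

**Proof of Lemma 2.5.** Let $i,j$ attain $\kappa(c)$, and put
$$\Delta^2=\frac{c_i+c_j}{h-\sum_kc_k},\qquad d=\frac\Delta{\sqrt{c_i}+\sqrt{c_j}} .$$
Give $i$ and $j$ mean $0$ and the other arms mean $-2$. One of the two, say $i$, is returned with probability at most $1/2$.

Change their means to $d\sqrt{c_i}$ and $-d\sqrt{c_j}$. Now $i$ is best, $H\le h$, and $V\le v:=d^2B$. Lemma 2.2 gives $1/2\le e^{v/2+2\sqrt v}\delta+e^{-2}$. Thus $v\ge(2-o(1))\ell$, which is the claim. □

## C Proofs for the Algorithm

Let $S(t)$ be a sum of $t$ independent centered 1-sub-Gaussian variables. Ville's inequality gives, for $\lambda,y>0$,
$$\mathbb P\Big[\sup_{t\ge0}\big(\lambda S(t)-\lambda^2t/2\big)\ge y\Big]\le e^{-y}. \tag{4}$$
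In particular, $\mathbb P[\max_{t\le T}S(t)\ge x]\le e^{-x^2/(2T)}$. We also use the peeling bound (cf. Garivier & Cappé, 2011)
$$\mathbb P\big[\exists t\in[T_0,T_1]:S(t)\ge\sqrt{2yt}\big]\le\big(1+y\ln(T_1/T_0)\big)e^{1-y}. \tag{5}$$
To obtain it, cover $[T_0,T_1]$ by at most $1+y\ln(T_1/T_0)$ intervals with endpoint ratio $e^{1/y}$. Each contributes at most $\exp(-ye^{-1/y})\le e^{1-y}$.

**The event $G$.** Let $\hat\mu_i(t)$ average the first $t$ samples of arm $i$. Put $S_i(t)=t(\hat\mu_i(t)-\mu_i)$ for $i\neq*$, and $S_*(t)=t(\mu_*-\hat\mu_*(t))$. Define
$$\bar z_i=\max_{h<c_it\le B}\frac{S_i(t)^+}{\sqrt{2at}},\qquad Z_i=\sup_{t\ge0}\Big(\varepsilon\Delta_iS_i(t)-\frac{\varepsilon^2\Delta_i^2t}2\Big).$$
The event $G$ consists of three conditions:

- **(G1)** $S_*(t)\le\sqrt{2(a+L)t}$ whenever $h/n\le c_*t\le h$.
- **(G2)** $\bar z_*^2+\sum_{i\text{ large}}\bar z_i^2\le(1-\varepsilon)^2$.
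- **(G3)** $\sum_{i\text{ small}}H_iZ_i\le2h\sqrt a$.

**Proof of Lemma 3.1.** By (5) and $e^L=1+\ln n$, condition (G1) fails with probability at most $(a+L)e^{1-a}$, where $L\le a^2$.

For (G2), inequality (5) gives $\mathbb P[a\bar z_i^2\ge y]\le(1+3y\ln a)e^{1-y}$. Integrating, $\mathbb Ee^{(a-1)\bar z_i^2}\le1+e(a+3a^2\ln a)\le a^3$ for large $a$. The sum has at most $\sqrt a+1$ independent terms. So (G2) fails with probability at most $a^{3(\sqrt a+1)}e^{-(a-1)(1-\varepsilon)^2}$.

For (G3), put $\omega_i=H_i\sqrt a/(2h)\le1/2$. By (4), $\mathbb Ee^{\omega_iZ_i}\le(1-\omega_i)^{-1}\le e^{2\omega_i}$. By independence, (G3) fails with probability at most $e^{\sqrt a-a}$. □

**Estimates common to Lemmas 3.2 and 3.3.** Assume $G$, and assume $B\ge4ah$ if $\beta=1$. Put $z_*=\bar z_*+\varepsilon$, and $z_i=\bar z_i$ for large arms. By (G2), $\sum z_i^2\le1$.

Since $\sum_ic_i\le h$, the queries with infinite bonus cost at most $2h$ in total, so every arm is queried. Less than $h$ is left unspent. Hence
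$$B-2h\le\sum_ix_i<B. \tag{6}$$

*Step 1: the index of the best arm.* Let
$$s=\max\{t_*,\varepsilon B/c_*\},\qquad y=b_*(s)-z_*\sqrt{2a/s}.$$
By (1), $c_*s\ge h/\varepsilon^2$, and so $s\ge\varepsilon^{-2}$. We claim that the index of $*$ is always at least $\mu_*+y$. Its count $t$ never exceeds $s+1$, and there are three cases with a finite bonus.

- If $c_*t\le h$, then by (G1) the index exceeds $\mu_*$ by at least $\varepsilon\sqrt{2ac_*/h}\ge\sqrt{2a/s}\ge y$.
- If $h/c_*<t\le s$, the index is at least $\mu_*+b_*(t)-z_*\sqrt{2a/t}$. The derivative of this expression with respect to $t^{-1/2}$ is at least $\sqrt{2a}(1-z_*)\ge0$. So it is smallest at $t=s$.
- If $s<t\le s+1$, then $b_*(s)-b_*(t)\le\sqrt{2a(1/s-1/t)}\le\varepsilon\sqrt{2a/s}$. The $\varepsilon$ added to $z_*$ covers this loss.

Let $\theta=(-y)^+/\Delta_*$. For $\beta=0$ we have $\theta=0$. For $\beta=1$, writing $p=c_*s/B$,
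$$\theta=g\sqrt{\frac{2aH_*}B}\le\frac g{\sqrt2},\qquad\text{where}\quad g=\frac{(z_*-\sqrt{1-p})^+}{\sqrt p}\le\sqrt p\le1. \tag{7}$$
At its last query, a suboptimal arm $i$ had the largest index. So either $x_i<h/n$, or
$$(1-\theta)\Delta_i\le\Delta_i+y\le b_i(t_i)+S_i(t_i)/t_i. \tag{8}$$

*Step 2: small arms.* If $x_i>2H_iZ_i/\varepsilon^2$, then $S_i(t_i)/t_i\le\varepsilon\Delta_i$ by the definition of $Z_i$. Thus (8) gives
$$x_i\le\frac hn+\frac{2H_iZ_i}{\varepsilon^2}+\frac{2(1+\varepsilon)^2(a+L)H_i}{(1-\theta-\varepsilon)^2}.$$
By (G3), the first two terms sum to at most $h+4ha^{3/4}=o(B)$. Therefore
$$\sum_{i\text{ small}}x_i\le o(B)+(2+o(1))\frac{(a+L)H_{\rm sm}}{(1-\theta)^2}. \tag{9}$$
If $x_i>h$, the bonus is at most $\sqrt{2a/t_i}$, so $L$ can be omitted from the individual bound. This gives $x_i=O(ha^{3/4})$, while $\varepsilon B\ge ha^{7/8}$. Hence no small arm is a finalist.

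*Step 3: large arms.* Those with $x_i\le h$ contribute at most $h\sqrt a=o(B)$ to (6). For the others, (8) gives
$$(1-\theta)^2x_i\le2aH_i\big(\sqrt{1-\beta x_i/B}+z_i\big)^2. \tag{10}$$

*Step 4: a wrong winner.* Suppose that $*$ is a finalist and $j\ne*$ is returned. Then $j$ is large and $s=t_*$. Writing $b_i=b_i(t_i)$, we have $b_j\le b_*$. Put $\zeta^2=z_*^2+z_j^2\le1$ and $\sigma=2a\beta(c_*+c_j)/B$. By (8) and Cauchy–Schwarz,
$$\Delta_j\le z_*\sqrt{\frac{2a}{t_*}}+z_j\sqrt{\frac{2a}{t_j}}-(b_*-b_j)\le\zeta\sqrt{\sigma+b_*^2+b_j^2}-(b_*-b_j).$$
Replacing $b_*$ by $b_j$ under the root lowers the root by at most $b_*-b_j$. Hence
$$\Delta_j^2\le\zeta^2(\sigma+2b_j^2). \tag{11}$$

These steps use only $\Delta_*\le\Delta_i\le\min\{1,\mu_*-\mu_i\}$ and $\sum_iH_i\le h$ about the gaps. They therefore apply to any subset of the arms containing $*$.

**Proof of Lemma 3.2.** Here $\theta=0$. By (10), each large arm with $x_i>h$ has $x_i\le4aH_i+4az_i^2H_{\max}$.

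If $*$ is not a finalist, then $x_*=o(B)$. Otherwise, $b_j\le b_*$ and (11) give $t_*\le t_j\le4a\zeta^2/\Delta_j^2$, so
$$x_j+x_*\le4aH_j+4a(z_*^2+z_j^2)H_{\max}.$$
In both cases, the large arms and $*$ contribute at most $4a(H_{\rm lg}+H_{\max})+o(B)$ to (6). Adding (9) proves the lemma. □

For $\beta=1$, the index of the best arm can fall below its mean, which increases the spending on all other arms. The next inequality shows that this does not worsen the constant.

**Lemma C.1.** *Let $p_1,p_2,Q>0$ sum to one, let $0<z\le1$, and let $0\le W\le1-z^2$. Put*
$$g=\frac{(z-\sqrt{1-p_1})^+}{\sqrt{p_1}},\qquad D=Q-\frac{(p_1-p_2)^2}{1+Q}.$$
*Then*
$$\frac{1-D}{1-W}+(\sqrt2-g)^2\frac{Q^2}{Q+W}\ge1 .$$

*Proof.* The claim is equivalent to
$$(\sqrt2-g)^2(1-W)\frac{Q^2}{Q+W}\ge D-W. \tag{12}$$
If $g=0$, note that $2(1-W)Q^2-(Q^2-W^2)\ge Q^2(1-W)^2\ge0$. So the left side of (12) is at least $Q-W\ge D-W$.

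Now let $g>0$, and put $k=(2p_1-1)^+$. We claim that $z(\sqrt2-g)\ge1-k$. The left side is concave in $z$ on $[\sqrt{1-p_1},1]$, so it suffices to check the endpoints.

At the left endpoint it equals $\sqrt{2-2p_1}\ge\sqrt{1-k}\ge1-k$. At the right endpoint it equals $\sqrt2-\tan(\phi/2)$, where $p_1=\sin^2\phi$ and $0<\phi<\pi/2$. For $\phi\le\pi/4$ this is at least 1. On $[\pi/4,\pi/2]$, the function $\tan(\phi/2)-k=\tan(\phi/2)+\cos2\phi$ is convex, with endpoint values $\sqrt2-1$ and $0$. It is thus at most $\sqrt2-1$, and the claim follows.

Since $1-W\ge z^2$ and $Q^2/(Q+W)\ge Q-W$, the left side of (12) is at least
$$(1-k)^2(Q-W)\ge(1-2k)Q-W.$$
It remains to show $D\le(1-2k)Q$. This is clear for $k=0$. For $k>0$ we have $p_1-p_2=k+Q$, and $(k+Q)^2/(1+Q)\ge2kQ$. □

**Proof of Lemma 3.3.** Put $p_i=x_i/B$ and $\alpha_i=2aH_i/B$. We must show that an error implies $2\sum_i\alpha_i\ge1-o(1)$.

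By Cauchy–Schwarz, $(\sqrt{1-p_i}+z_i)^2\le1+z_i^2/p_i$. So for a large arm with $x_i>h$, inequality (10) gives
$$\alpha_i\ge(1-\theta)^2\frac{p_i^2}{p_i+z_i^2}.$$
Let $A$ be a set of suboptimal arms containing all small arms, and let $W\ge\sum_{i\in A\text{ large}}z_i^2$. Define $f_W(x)=x^2/(x+W)$, with $f_W(0)=0$. This function is increasing and 1-Lipschitz.

By Cauchy–Schwarz again, the terms $p_i^2/(p_i+z_i^2)$ of the large arms in $A$ with $x_i>h$ sum to at least $f_W$ of their total share. The other large arms have total share $o(1)$. By (9) and $L=o(a)$, the small arms satisfy $\sum\alpha_i\ge(1-\theta)^2\sum p_i-o(1)$. The Lipschitz property now gives
$$\sum_{i\in A}\alpha_i\ge(1-\theta)^2f_W\Big(\sum_{i\in A}p_i\Big)-o(1). \tag{13}$$

Suppose first that $*$ is not a finalist. Then $\theta\le\sqrt\varepsilon$ by (7), and the suboptimal arms have total share $1-o(1)$ by (6). Applying (13) to all of them with $W=1$ gives $\sum_i\alpha_i\ge1/2-o(1)$.

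Otherwise, take $j$ from Step 4, and set
$$Q=1-p_*-p_j>0,\qquad W=1-\zeta^2,\qquad \omega=\frac{p_*}{1-p_*}+\frac{p_j}{1-p_j}.$$
For $i\in\{*,j\}$ we have $2ac_i/B=b_i^2p_i/(1-p_i)$. Since $b_*\ge b_j$, it follows that $\sigma\ge\omega b_j^2$. Using $\Delta_*\le\Delta_j$ and (11),
$$2(\alpha_*+\alpha_j)\ge\frac{2\sigma}{\Delta_j^2}\ge\frac1{1-W}\cdot\frac{2\omega}{\omega+2}.$$
A direct calculation gives
$$\frac{2\omega}{\omega+2}=2-\frac{4(1-p_*)(1-p_j)}{1+Q}=1-D,\qquad\text{where}\quad D=Q-\frac{(p_*-p_j)^2}{1+Q}.$$
Apply (13) to the remaining arms, whose total share is $Q-o(1)$. By (7), $2(1-\theta)^2\ge(\sqrt2-g)^2$. Therefore
$$2\sum_i\alpha_i\ge\frac{1-D}{1-W}+(\sqrt2-g)^2\frac{Q^2}{Q+W}-o(1)\ge1-o(1),$$
by Lemma C.1 with $(p_1,p_2,z)=(p_*,p_j,z_*)$. □
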